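# Sparse Structures and Communities in Arbitrary Graphical Models: A Nearly Sparsest Decomposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups of variables that act together, and the direct links that remain once these groups are accounted for, are both of interest in genetics, neuroscience and finance. Shi, Wang and Ying model the two at once by writing a precision matrix as a sparse matrix plus low-rank diagonal blocks over an unknown partition. They analyze a convex relaxation in fixed dimension under transversality and irrepresentability conditions. In this paper, we show that the decomposition problem can be solved approximately with no such condition. For every fixed rank $r$ and every fixed $\delta>0$, a deterministic polynomial-time algorithm splits *any* symmetric matrix into positive semidefinite diagonal blocks of rank at most $r$ and a sparse part with at most $2+\delta$ times the fewest possible edges. The number of communities, their sizes and their loadings are arbitrary and unknown. The guarantee withstands entrywise noise, so it applies to estimated precision matrices of growing dimension. When the true decomposition is the sparsest by a margin exceeding two, the algorithm recovers all but an $O(\delta)$ fraction of its edges. Finally, a constant factor remains attainable with unobserved global factors, whereas no finite factor is attainable for overlapped communities unless P = NP.

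## 1 Introduction

Gaussian graphical models describe conditional dependence through the zeros of a precision matrix. Sparsity alone is often a poor description of that matrix. Genes in a pathway, or stocks in a sector, share influences that connect nearly all of them. One then wants to find the communities and, at the same time, the few edges that the communities do not explain.

Several methods address parts of this task. Tan et al. (2015) and Pircalabelu and Claeskens (2020) combine clustering with sparse estimation. Chandrasekaran et al. (2012) separate a sparse graph from one global low-rank term, as in robust principal component analysis (Candès et al., 2011). Vinyes and Obozinski (2018) allow sparse factors, and Peng and Shen (2026) treat indefinite low-rank terms and contaminated samples. The recovery guarantees for these decompositions rest on conditions of incoherence or irrepresentability type.

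Shi et al. (2024) proposed the model studied here, in which each community contributes its own low-rank diagonal block. They note that the natural estimator is nonconvex, and replace it by an adaptive $\ell_1$ and nuclear norm penalty followed by $K$-means. Their theory fixes the dimension and the number of communities, and assumes transversality, distinct eigenvalues and an adaptive irrepresentability condition. This leaves open whether a good decomposition can be found efficiently whenever one exists.

Worst-case guarantees are known at two extremes. With a single block, the problem is a symmetric form of $\ell_0$ low-rank approximation, whose rectangular version has an approximation scheme for fixed rank (Cohen-Addad et al., 2024, following Bringmann et al., 2017). With blocks whose entries all equal one, it is correlation clustering (Bansal et al., 2004), for which factors below two are known (Cao et al., 2024; García-Soriano and Schohn, 2026). Veldt et al. (2017) study a different problem, in which the input itself has low rank. In our setting the partition and the loadings are both unknown, and the total rank may be proportional to the dimension. We know of no earlier worst-case guarantee for it, even with blocks of rank one.

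Our contributions are as follows.

1. We approximate the sparsest decomposition of an arbitrary matrix within a factor $2+\delta$ in polynomial time, with or without entrywise noise (Theorem 1). Some constant factor is unavoidable (Proposition 2).
2. We bound the error in the selected edges by a quantity that measures how ambiguous the true decomposition is (Theorem 2). Under simple conditions this also gives a clustering bound with no oracle error term (Theorem 3). These results hold for finite samples in growing dimension (Corollary 1).
3. We address the three extensions raised by Shi et al. (2024). Unobserved global factors cost only a constant (Theorem 4). Overlapped communities admit no approximation (Theorem 5). Binary data require only a different pilot estimator (Remark 3).

The linear program and its rounding follow Cao et al. (2024), and the rounding goes back to Kleinberg and Tardos (2002). García-Soriano and Schohn (2026) solve that program by approximate dual separation, as we do. Our main technical step is a separation routine for low-rank blocks whose error is a small fraction of the number of edges *at that block*. It draws on basis selection among the least corrupted nodes (Bringmann et al., 2017), the eluder dimension (Russo and Van Roy, 2013), and sampled greedy assignment (Goldreich et al., 1998). The margin condition is a form of stability in the sense of Bilu and Linial (2012), used here in the spirit of Makarychev et al. (2014).

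Section 2 states the problem, Section 3 describes the procedure, and Section 4 gives its properties. Section 5 concludes. The appendices contain the details of the algorithm and all proofs.

### 1.1 Notation

Let $[p]=\{1,\dots,p\}$, and write $uv$ for an unordered pair of distinct nodes. The Euclidean norm is $\|\cdot\|$, and $\|M\|_\infty=\max_{u,v}|M_{uv}|$. For a symmetric matrix $M$ and $t\ge0$, let
$$E_t(M)=\{uv:|M_{uv}|>t\}.$$
The symbol $\triangle$ denotes symmetric difference. All inputs to algorithms are rational.

## 2 Graphical models with community-based decomposition

Following Shi et al. (2024), let the observations $\boldsymbol X\in\mathbb R^p$ and covariates $\boldsymbol C\in\mathbb R^q$ satisfy
$$\boldsymbol X\mid\boldsymbol C\sim N(B^T\boldsymbol C,\Theta^{-1}),\qquad \Theta=S+L. \tag{1}$$
The nonzero off-diagonal entries of $S$ are the *edges* of the decomposition.

### 2.1 Latent community graphical models

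Let $\mathcal L_r$ be the set of matrices $L$ obtained as follows. Choose a partition of $[p]$ into any number of communities, and loadings $a_v\in\mathbb R^r$ with $\|a_v\|\le1$. Put $L_{uv}=a_u^Ta_v$ when $u$ and $v$ share a community, and $L_{uv}=0$ otherwise. The bound on the loadings fixes the unit of measurement.

Every matrix has a decomposition with $L=0$, and a decomposition is informative when it has few edges. For a symmetric matrix $Y$ and a noise level $\varepsilon\ge0$, define
$$s_\varepsilon(Y)=\min_{L\in\mathcal L_r}|E_\varepsilon(Y-L)|. \tag{2}$$
Thus $s_0(\Theta)$ is the number of edges in a sparsest decomposition of $\Theta$. Shi et al. start from the likelihood under $\ell_0$ and rank constraints. Problem (2) exchanges objective and constraint, measures fit entrywise, and imposes the block structure explicitly.

### 2.2 Grouped latent variables and global factors

When each community has its own latent variables, marginalization makes $L$ negative semidefinite. Our results then apply to $-Y$.

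When the covariates are Gaussian but unobserved, the precision matrix of $\boldsymbol X$ becomes $S+L+G$, where $-G$ is positive semidefinite of rank at most $q$. We write $\mathcal G_q$ for the set of matrices $\pm(g_u^Tg_v)_{u,v}$ with $g_v\in\mathbb R^q$ and $\|g_v\|\le1$.

## 3 Proposed method

### 3.1 A three-stage estimation procedure

In the first stage, we compute a symmetric pilot estimate $Y$ of $\Theta$ with entrywise error at most $\varepsilon$. If $\widehat{\boldsymbol R}$ is the $n\times p$ matrix of least squares residuals and $\nu=n-p-q+1>0$, one choice is $Y=\nu(\widehat{\boldsymbol R}^T\widehat{\boldsymbol R})^{-1}$.

In the second stage, we find a fractional partition into communities. Let $\mathcal A\ni0$ be a set of admissible loadings. A *label* is an element of $\mathcal X=\mathcal A\cup\{\circ\}$, where $\circ$ means "not a member". Put $\kappa(b,c)=b^Tc$, with $\circ$ acting as the zero vector. A *block* is a labeling $x\in\mathcal X^p$ whose member set $\mathcal C(x)=\{v:x_v\ne\circ\}$ is nonempty. For a threshold $t$, define
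$$d^t_v(x)=\#\{u\ne v:|Y_{uv}-\kappa(x_u,x_v)|>t\},\qquad f_t(x)=\sum_{v\in\mathcal C(x)}\Big(\tfrac12d_v^t(x)+\psi_v(x_v)\Big).$$
The node costs $\psi_v\ge0$ are zero except in the proof of Theorem 4. Summing $f_t$ over the blocks of a matrix $L$ gives $|E_t(Y-L)|+\sum_v\psi_v(a_v)$. We approximately solve
$$\min_{z\ge0}\ \sum_xz_xf_t(x)\quad\text{s.t.}\quad\sum_{x:\,v\in\mathcal C(x)}z_x=1\quad(v\in[p]). \tag{3}$$

In the third stage, we repeatedly draw a block with probability proportional to $z_x$. Its unassigned members form a new community and keep their loadings. Lemma 4 makes these draws deterministic. The result is a partition and a matrix $\widehat L\in\mathcal L_r$. We put $\widehat E=E_t(Y-\widehat L)$, and let $\widehat S$ equal $Y-\widehat L$ on $\widehat E$ and on the diagonal, and zero elsewhere.

### 3.2 Algorithm

Program (3) has exponentially many variables, so we generate them from dual prices $\pi\in\mathbb Q^p$. Write
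$$\pi(x)=\sum_{v\in\mathcal C(x)}\pi_v,\qquad \rho(x)=\sum_{v\in\mathcal C(x)}\big(d_v^\sigma(x)+1/p\big),$$
where $\sigma$ is a working tolerance. Suppose that $\mathcal A$ is a finite subset of the unit ball, that $\sigma,\eta\in(0,1]$, and that
$$J=\lfloor r/\eta\rfloor,\qquad \tau:=t/5\ge4\sqrt{J+1}\,\sigma^{1-\eta}. \tag{4}$$

**Proposition 1.** *Let $\delta_0\in(0,1]$. Each of the following can be computed in time $(p|\mathcal A|)^{\mathrm{poly}(r,1/\eta,1/\delta_0)}$ times a polynomial in the input size.*

1. *Given $\pi$, a labeling $x$ such that, for every block $x^*$,*
$$f_t(x)-\pi(x)\le f_\sigma(x^*)-\pi(x^*)+\delta_0\rho(x^*).$$
2. *A feasible solution $z$ of (3) such that, for every $L\in\mathcal L_r$ with loadings $a_v\in\mathcal A$ and with $s=|E_\sigma(Y-L)|$,*
$$\sum_xz_xf_t(x)\le s+\sum_v\psi_v(a_v)+2\delta_0(s+1).$$

The error in part (1) is governed by the edges at $x^*$. An error proportional to the squared size of the block would not suffice, since a large community may have very few edges.

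### 3.3 Weight assignment and choices of tuning parameters

The following weights make this localization possible. Their definition applies to any label set $\mathcal X$ and any symmetric function $\kappa$.

An *anchor sequence* consists of a number $\rho>0$ and at most $J$ triples $(i_j,b_j,\varrho_j)$. Here $i_j$ is a node, $b_j$ is a label, and $0<\varrho_1\le\varrho_2\le\cdots$. The first $j$ anchors *determine* a label $b$ if, for all $c,c'\in\mathcal X$,
$$|\kappa(b_l,c)-\kappa(b_l,c')|\le2\sigma\ \text{ for all }l\le j\quad\Longrightarrow\quad|\kappa(b,c)-\kappa(b,c')|\le\tau.$$
Let $\ell(b)$ be the least such $j\ge0$.

A label $c$ at node $v$ *conflicts* with anchor $j$ if either $v\ne i_j$ and $|Y_{i_jv}-\kappa(b_j,c)|>\sigma$, or $v=i_j$ and $c\ne b_j$. Let $\iota_v(c)$ be the least such $j$. With the conventions $\min\emptyset=\infty$, $\varrho_0=0$ and $\varrho_\infty=\infty$, put
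$$\omega_v(c)=\frac{\varrho_{\ell(c)}}{\rho}+\frac1{\varrho_{\iota_v(c)}}. \tag{5}$$
Labels of infinite weight are discarded. The number $\varrho_j$ plays the role of the degree of anchor $j$. A label is therefore expensive if only unreliable anchors determine it, or if it contradicts a reliable anchor.

For a target factor $2+\delta$, we take $\delta_0=\delta/8$. If $0<\varepsilon\le1/2$, we take $\sigma=2\varepsilon$, let $\mathcal A$ be the points of $\frac{\varepsilon}{2r}\mathbb Z^r$ in the unit ball, and choose
$$t\ge40\sqrt{1+r/\eta}\;\varepsilon^{1-\eta}. \tag{6}$$
Then (4) holds. If $\varepsilon=0$, we take $\sigma=\tau=t=0$ and $J=r$, and admit all loadings (Appendix B.2). The number of communities is not an input.

## 4 Theoretical properties

### 4.1 Approximation guarantee

**Theorem 1.** *Fix $r\ge1$ and $\delta,\eta\in(0,1]$. Let $Y$ be any symmetric $p\times p$ matrix.*

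1. *For $\varepsilon=0$, the procedure runs in deterministic polynomial time and returns $\widehat L\in\mathcal L_r$, with algebraic loadings, such that*
$$|E_0(Y-\widehat L)|\le(2+\delta)\,s_0(Y).$$
*The same holds if the bound on the loadings is dropped from the definition of $\mathcal L_r$.*
2. *For $0<\varepsilon\le1/2$ and $t$ as in (6), it returns $\widehat L\in\mathcal L_r$ such that*
$$|E_t(Y-\widehat L)|\le(2+\delta)\,s_\varepsilon(Y).$$
*The running time is $(p/\varepsilon)^{\mathrm{poly}(r,1/\eta,1/\delta)}$ times a polynomial in the input size.*

**Remark 1.** The edges may form hubs or dense patches and may have any magnitude. The blocks may be unbalanced, coherent or ill-conditioned. Taking $\eta=1/\log_2(1/\varepsilon)$ gives $t=O(\varepsilon\sqrt{r\log(1/\varepsilon)})$ in quasi-polynomial time.

**Proposition 2.** *Let $r=1$. There is $c>0$ such that, for any $0\le\varepsilon\le t\le1/4$, it is NP-hard to find $L\in\mathcal L_1$ with $|E_t(Y-L)|\le(1+c)s_\varepsilon(Y)$.*

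### 4.2 Identifiability

Let $\Theta^*=S^*+L^*$ with $L^*\in\mathcal L_r$. Put $E^*=E_0(S^*)$ and $s^*=|E^*|$. At resolution $2t$, a competing matrix $L$ creates $n_+(L)$ edges and removes $n_-(L)$ edges, where
$$n_+(L)=|E_{2t}(\Theta^*-L)\setminus E^*|,\qquad n_-(L)=|E^*\setminus E_{2t}(\Theta^*-L)|.$$
The *ambiguity at margin* $\gamma$ is
$$\xi_\gamma=\max_{L\in\mathcal L_r}\{\gamma\,n_-(L)-n_+(L)\}\ge0.$$
The truth is a sparsest decomposition at this resolution exactly when $\xi_1=0$. The next theorem shows that any margin above two suffices for efficient recovery of almost all edges.

**Theorem 2.** *Suppose $\|Y-\Theta^*\|_\infty\le\varepsilon$. For every $\gamma>2$ there is a constant $C_\gamma$, depending only on $\gamma$, such that the output in Theorem 1 satisfies*
$$|\widehat E\,\triangle\,E^*|\le C_\gamma(\delta s^*+\xi_\gamma).$$

The following conditions are one way to ensure that the ambiguity vanishes. The algorithm does not use them.

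**Assumption 1.** There are $\alpha\in(0,1]$ and integers $k,d\ge1$ with the following properties.

1. (Loadings) Every true loading has norm at least $\alpha$. Every subset of a community containing at least a quarter of its nodes includes $r$ nodes whose loading matrix has smallest singular value at least $\alpha$.
2. (Degrees) The graph $E^*$ has maximum degree at most $d$, and every community has at least $k\ge432(r+2)d$ nodes.
3. (Resolution) $12r^2t/\alpha^4<\min\{\alpha^2/\sqrt r,\ \min_{uv\in E^*}|S^*_{uv}|\}$.

Let $H$ be the Hamming error rate, that is, the smallest fraction of nodes whose deletion makes the estimated and true partitions coincide.

**Theorem 3.** *Under Assumption 1, $\xi_3=0$. If also $\|Y-\Theta^*\|_\infty\le\varepsilon$, then for an absolute constant $C$,*
$$|\widehat E\,\triangle\,E^*|\le C\delta s^*,\qquad H\le \frac{Cr\delta s^*}{pk}.$$

**Remark 2.** The $K$-means bound of Shi et al. (2024) contains an oracle term caused by variation of the loadings within a community. No such term appears here, and the degrees may be proportional to the smallest community size. In fixed dimension one can take $\delta<1/(Cs^*)$, and recovery of the edges is then exact.

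### 4.3 Finite-sample analysis

**Corollary 1.** *Consider $n$ independent observations from (1) with a fixed design of rank $q$. Suppose that $\Theta^*$ has diagonal entries at most one and that $\nu=n-p-q+1\ge400\log n$. Take $Y=\nu(\widehat{\boldsymbol R}^T\widehat{\boldsymbol R})^{-1}$ and $\varepsilon=10\sqrt{\log n/\nu}$. With probability at least $1-2/n$, we have $\|Y-\Theta^*\|_\infty\le\varepsilon$, and hence*
$$\|\widehat S+\widehat L-\Theta^*\|_\infty\le2t,\qquad|\widehat E|\le(2+\delta)\,s_0(\Theta^*).$$
*Theorems 2 and 3 apply on the same event.*

Here $t$ can be taken of order $(\log n/\nu)^{1/2-\eta/2}$. No eigenvalue or sparsity condition is imposed on $\Theta^*$. In particular, $|\widehat E|/(2+\delta)$ is a lower confidence bound for the number of edges in every decomposition with $L\in\mathcal L_r$. A dense output is therefore evidence against the community model itself.

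**Remark 3.** The data enter only through $Y$ and $\varepsilon$. When $n<p$, one may use the estimator of Cai et al. (2011) under its row-wise $\ell_1$ condition. For binary data from an Ising model of bounded width, one may use the entrywise estimate of the interaction matrix due to Klivans and Meka (2017).

### 4.4 Unobserved global factors and overlapped communities

**Theorem 4.** *Fix $q,r\ge1$ and $\eta\in(0,1]$. There are constants $C,K$ and a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, with the following property. For any symmetric $Y$ and $\varepsilon\in(0,1/2]$, it returns $\widehat L\in\mathcal L_r$ and $\widehat G\in\mathcal G_q$ such that*
$$|E_{C\varepsilon^{1-\eta}}(Y-\widehat L-\widehat G)|\le K\Big(1+\min_{L\in\mathcal L_r,\,G\in\mathcal G_q}|E_\varepsilon(Y-L-G)|\Big).$$

Disjointness of the communities, in contrast, is essential. Let $\mathcal O$ be the set of matrices $AA^T$, where $A$ has any number of columns and each row has norm at most one and at most five nonzero entries. Each node then belongs to at most five communities of rank one.

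**Theorem 5.** *There is a constant $t_0>0$ such that it is NP-hard to distinguish matrices $Y\in\mathcal O$ from matrices with $|E_{t_0}(Y-L)|\ge\sqrt p$ for all $L\in\mathcal O$.*

## 5 Conclusion

We have shown that sparse structures and non-overlapped communities of bounded rank can be separated in polynomial time for every input matrix, at the price of a factor $2+\delta$ in the number of edges. A margin greater than two turns this guarantee into recovery of almost all edges.

The exponent in the running time is large, so the result establishes tractability and is not a practical replacement for convex methods. We do not enforce positive definiteness of $\widehat S+\widehat L$. The best possible factor remains open, as do the questions of whether $2+\delta$ is attainable with global factors and whether overlap two is already hard.

## A Algorithm details

We describe the routine behind Proposition 1(1). Put
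$$W=(J+2)^2,\qquad\zeta=\delta_0/(2W),\qquad T=\lfloor2W/\zeta\rfloor+1.$$
Let $n_0$ be the least positive integer for which
$$16\,TW^2\sqrt\Lambda\le\delta_0,\quad\text{where}\quad\Lambda=\frac{8(1+\log 2N)}{n_0},\quad N=(J+1)^2(8n_0+1)^{2r}. \tag{A.1}$$
Both $T$ and $n_0$ are polynomial in $r$, $1/\eta$ and $1/\delta_0$.

**Algorithm 1.** For every anchor sequence in which $\rho$ and the $\varrho_j$ are multiples of $1/p$ in $(0,p^2]$, do the following.

1. **Reference.** For each node $v$, choose $x_v^0$ minimizing $\omega_v$. Put $L^0_{uv}=\kappa(x_u^0,x_v^0)$ and $\mathcal R=E_{2\tau+\sigma}(Y-L^0)$.

2. **Surrogate loss.** Define
$$\chi_{uv}(y)=\begin{cases}\mathbb 1\{|y-Y_{uv}|>\sigma\},&uv\in\mathcal R,\\ \mathbb 1\{|y-L^0_{uv}|>2\tau+2\sigma\},&uv\notin\mathcal R,\end{cases}$$
and $h_{uv}(b,c)=\chi_{uv}(\kappa(b,c))-\mathbb 1\{uv\in\mathcal R\}$. Put $U_v(\circ)=0$ and, for $a\in\mathcal A$,
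$$U_v(a)=\psi_v(a)-\pi_v+\tfrac12\sum_{u\ne v}\chi_{uv}(0).$$

3. **Augmented weights.** Let $\Gamma_u(b)=\{v:uv\in\mathcal R\}$ for $b\ne\circ$, and $\Gamma_u(\circ)=\{v:uv\in\mathcal R,\ |L^0_{uv}|>2\tau\}$. Let $\bar\omega_u(b)$ be the least multiple of $1/p$ strictly greater than $\omega_u(b)+|\Gamma_u(b)|/\rho$.

4. **Assignment.** Enumerate all divisions of $[p]$ into at most $T$ intervals. For each interval $I$, enumerate a budget $W_I\le W$ that is a multiple of $1/p$, and a list $P_I$ of at most $n_0$ node–label pairs $(u,b)$ with $u\notin I$. For $v\in I$, put
$$\widehat\varphi_v(c)=\frac W{n_0}\sum_{(u,b)\in P_I}\frac{h_{uv}(b,c)}{\bar\omega_u(b)}.$$
Choose the labels on $I$ by solving
$$\min\sum_{v\in I}\big(U_v(c_v)+\widehat\varphi_v(c_v)\big)\quad\text{s.t.}\quad\sum_{v\in I}\bar\omega_v(c_v)\le W_I. \tag{A.2}$$
If all these problems are feasible, their solutions form a candidate labeling.

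Return the candidate minimizing $f_t(x)-\pi(x)$.

Problem (A.2) is a multiple-choice knapsack problem with at most $pW+1$ budget values, so dynamic programming solves it exactly. The total number of guesses is $(pW|\mathcal X|)^{O(J+Tn_0)}$, which gives the stated running time.

## B Technical details

### B.1 Proof of Proposition 1

**Proof strategy.** For suitable anchors, a given block $x^*$ has bounded total weight. Any two labelings of bounded weight differ appreciably on only $O(\rho(x^*))$ pairs. A sample of bounded size then estimates the effect of these differences to within $\delta_0\rho(x^*)$.

#### B.1.1 Lemmas

The lemmas are proved in Section B.9.

**Lemma 1.** *The weights (5) have the following properties.*

1. *Let $b,b'$ be labels at $u$ of weight at most $w_u$, and $c,c'$ labels at $v$ of weight at most $w_v$. If $|\kappa(b,c)-\kappa(b',c')|>2\tau$, then $\rho w_uw_v\ge1$.*
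2. *Let $x^*$ be a labeling. Let $V\subseteq[p]$ be ordered by nondecreasing positive numbers $\rho_v$ with sum $\rho$. Suppose the anchors are nodes of $V$ in this order, with $b_j=x^*_{i_j}$ and $\varrho_j=\rho_{i_j}\ge d^\sigma_{i_j}(x^*)$. Suppose each $x_v^*$ with $v\in V$ is determined by the anchors not later than $v$, and $\ell(x_v^*)=0$ for $v\notin V$. Then $\sum_v\omega_v(x_v^*)\le J+1$.*

Say that vectors $b_1,\dots,b_j$ *cover* a vector $b$ if
$$b^T\Big(\sigma^2I+\sum_{l\le j}b_lb_l^T\Big)^{-1}b\le4\sigma^{-2\eta}.$$
A list covers each of its own members.

**Lemma 2.** *Let $b_1,\dots,b_j$ lie in the unit ball of $\mathbb R^r$, with none covered by its predecessors. Then $j<r/\eta$. If they cover $b$, and $y$ satisfies $\|y\|\le2$ and $|b_l^Ty|\le2\sigma$ for all $l$, then $|b^Ty|\le4\sqrt{j+1}\,\sigma^{1-\eta}$.*

**Lemma 3.** *Let $\mu$ be a probability measure on a finite set, and $\widehat\mu$ the empirical measure of $n_0$ independent draws. Let $\mathcal F$ be a class of functions satisfying $|g|\le F$, with at most $N$ distinct restrictions to any $n_0$ points. Then*
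$$\mathbb E\sup_{g\in\mathcal F}|\widehat\mu g-\mu g|^2\le\frac{8(1+\log2N)}{n_0}\,\mu F^2.$$

#### B.1.2 Main steps

Fix a block $x^*$ and put $\rho=\rho(x^*)$. For part (1), it suffices to exhibit one guess whose candidate satisfies the required inequality.

**Step 1: anchors.** Order $\mathcal C(x^*)$ by nondecreasing $\rho_v=d_v^\sigma(x^*)+1/p$. Make $v$ an anchor, with label $x_v^*$ and number $\rho_v$, whenever the earlier anchors do not cover $x_v^*$.

By Lemma 2 there are at most $J$ anchors. Applying that lemma with $y=c-c'$, and using (4), we see that each $x_v^*$ is determined by the anchors not later than $v$. Since $\ell(\circ)=0$, Lemma 1(2) gives $\sum_v\omega_v(x_v^*)\le J+1$.

**Step 2: the surrogate.** Since $4\tau+3\sigma\le t$, the triangle inequality gives
$$\mathbb 1\{|y-Y_{uv}|>t\}\le\chi_{uv}(y)\le\mathbb 1\{|y-Y_{uv}|>\sigma\}.$$
Define $\Phi(x)$ like $f_t(x)-\pi(x)$, but with $\chi_{uv}$ in place of the indicator of a mismatch. Then
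$$f_t(x)-\pi(x)\le\Phi(x)\le f_\sigma(x)-\pi(x). \tag{B.1}$$
The difference $\chi_{uv}(\kappa(x_u,x_v))-\chi_{uv}(0)$ vanishes unless both nodes are members. Hence
$$\Phi(x)=\text{const}+\sum_vU_v(x_v)+\sum_{u<v}h_{uv}(x_u,x_v). \tag{B.2}$$

Write $h=h'+h''$, where
$$h'_{uv}(b,c)=\mathbb 1\{|\kappa(b,c)-L^0_{uv}|>2\tau+2\sigma\}.$$
We have $|h|\le1$ and $|h''|\le2$, and all three functions vanish unless $|\kappa(b,c)-L^0_{uv}|>2\tau$. Moreover, $h''_{uv}(b,c)=0$ unless $v\in\Gamma_u(b)$. As $x^0$ minimizes the weights, Lemma 1(1) yields
$$|h_{uv}(b,c)|,\ h'_{uv}(b,c)\le\rho\,\omega_u(b)\omega_v(c),\qquad h''_{uv}(b,c)^2\le4\rho\,\omega_u(b)\omega_v(c)\,\mathbb 1\{v\in\Gamma_u(b)\}. \tag{B.3}$$

If $v\in\Gamma_u(x_u^*)$, then one of two things holds. Either $u\in\mathcal C(x^*)$ and $v$ is counted in $d_u^\sigma(x^*)$, or $|\kappa(x_u^*,x_v^*)-L^0_{uv}|>2\tau$. There are at most $\rho$ ordered pairs of the first kind. By Lemma 1(1), there are at most $\rho(J+1)^2$ of the second. Allowing for rounding,
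$$\sum_v\bar\omega_v(x_v^*)\le(J+1)+1+(J+1)^2+1\le W.$$

**Step 3: sampling.** Let $x$ be any labeling with $\sum_u\bar\omega_u(x_u)\le W$, and let $I$ be an interval. For $v\in I$, put $\varphi_v(c)=\sum_{u\notin I}h_{uv}(x_u,c)$. We claim that some list $P_I$ satisfies
$$\sum_{v\in I}|\widehat\varphi_v(c_v)-\varphi_v(c_v)|\le4\sqrt\Lambda\,\rho W^2\quad\text{whenever}\quad\sum_{v\in I}\bar\omega_v(c_v)\le W. \tag{B.4}$$

Give each $u\notin I$ probability $\mu(u)=\bar\omega_u(x_u)/W$. Put the remaining probability on a dummy point at which all functions vanish. Make $n_0$ draws, and let $P_I$ list the pairs $(u,x_u)$ for the nondummy draws.

Labels with $\omega_v(c)=0$ contribute nothing, by (B.3). For the other labels, consider the classes
$$\mathcal F_0=\Big\{u\mapsto\frac{h'_{uv}(x_u,c)}{\mu(u)\,\omega_v(c)}\Big\}_{v\in I,\,c},\qquad\mathcal F_v=\Big\{u\mapsto\frac{h''_{uv}(x_u,c)}{\mu(u)\sqrt{\omega_v(c)}}\Big\}_{c}\quad(v\in I).$$
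By (B.3), they have envelopes $F_0=\rho W$ and $F_v$, where
$$F_v(u)^2=4\rho W\,\mathbb 1\{v\in\Gamma_u(x_u)\}/\mu(u).$$
Consequently
$$\sum_{v\in I}\mu F_v^2\le4\rho W\sum_{u\notin I}|\Gamma_u(x_u)|\le4\rho^2W^2.$$

The weight $\omega_v(c)$ takes at most $(J+1)^2$ values. Given this value, the restriction of a member of $\mathcal F_0$ to $n_0$ points is determined by the signs of $2n_0$ affine functions of $(c,x_v^0)\in\mathbb R^{2r}$. For $\mathcal F_v$, it is determined by the signs of $4n_0$ affine functions of $c\in\mathbb R^r$. A family of $l$ affine functions on $\mathbb R^j$ has at most $(2l+1)^j$ sign vectors. Each class therefore has at most $N$ restrictions.

Let $Z_0$ and $Z_v$ be the suprema of $|\widehat\mu g-\mu g|$ over these classes. By Lemma 3, some sample has $Z_0^2+\sum_vZ_v^2\le5\Lambda\rho^2W^2$. By Cauchy–Schwarz, the sum in (B.4) is then at most
$$\sum_{v\in I}\Big(Z_0\,\omega_v(c_v)+Z_v\sqrt{\omega_v(c_v)}\Big)\le WZ_0+\sqrt W\Big(\sum_vZ_v^2\Big)^{1/2}\le\sqrt{10\Lambda}\,\rho W^2.$$
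This proves the claim.

**Step 4: exchange.** Put $W_I=\sum_{v\in I}\bar\omega_v(x_v^*)$. Divide $[p]$ from left to right into maximal intervals that are singletons or have $W_I\le\zeta$. Two consecutive intervals have total budget above $\zeta$, so there are at most $T$ intervals.

Start from $x=x^*$ and treat the intervals in turn. For an interval $I$, choose $P_I$ by Step 3 for the current $x$, and replace the labels on $I$ by the solution of (A.2). The total augmented weight stays at most $W$.

The old labels on $I$ are feasible for (A.2). By (B.4), the sum $\sum_{v\in I}(U_v+\varphi_v)$ therefore increases by at most $8\sqrt\Lambda\rho W^2$. By (B.3), the terms of (B.2) inside $I$ increase by at most $\rho W_I^2$, and there are no such terms when $I$ is a singleton. The final labeling is a candidate of Algorithm 1, and by (A.1) it satisfies
$$\Phi(x)\le\Phi(x^*)+8T\sqrt\Lambda\,\rho W^2+\rho\zeta W\le\Phi(x^*)+\delta_0\rho.$$
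Together with (B.1), this proves part (1).

**Step 5: the linear program.** Let $\beta^*$ be the minimum of $s+\sum_v\psi_v(a_v)+\delta_0(2s+1)$ over the decompositions in part (2). For a trial value $\beta$, run the ellipsoid method on
$$\Big\{\pi:\ \sum_v\pi_v\ge\beta,\ \ \pi(x)\le f_t(x)\text{ for all blocks }x\Big\}.$$
At each query, check the first constraint and the constraint for the labeling returned by part (1). Stop if neither is violated.

If the run stops, then $\pi(x^*)\le f_\sigma(x^*)+\delta_0\rho(x^*)$ for every block $x^*$. Over the blocks of a decomposition, the numbers $\rho(x^*)$ sum to $2s+1$. Hence $\beta\le\beta^*$.

Otherwise the method ends with polynomially many constraints that are already inconsistent (Grötschel et al., 1988, Chapter 6). By duality, program (3) restricted to these blocks and the singletons then has value less than $\beta$.

Bisect between $0$ and the cost of the partition into singletons with zero loadings, until the gap is at most $\delta_0$. This gives a solution of value at most $\beta^*+\delta_0$, proving part (2). ∎

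### B.2 Proof of Theorem 1

For a feasible $z$ and a pair $e=uv$, put
$$\lambda_e=\frac12\sum_xz_x\,|e\cap\mathcal C(x)|\;\mathbb 1\{|Y_{uv}-\kappa(x_u,x_v)|>t\}\in[0,1].$$
The value of $z$ in (3) is $\sum_e\lambda_e+\Psi$, where $\Psi$ is the contribution of the node costs.

**Lemma 4.** *The third stage can be carried out deterministically in polynomial time so that*
$$|\widehat E|+\sum_v\psi_v(\widehat a_v)\le\sum_e\lambda_e(2-\lambda_e)+\Psi.$$

**The case $\varepsilon>0$.** Let $s=s_\varepsilon(Y)$. Round the coordinates of the optimal loadings toward zero to points of $\mathcal A$. Each loading moves by at most $\varepsilon/2$, and each entry of $L$ by at most $\varepsilon$. The rounded matrix thus has at most $s$ edges at tolerance $\sigma=2\varepsilon$. Proposition 1(2) gives
$$\sum_e\lambda_e\le s+\delta(s+1)/4. \tag{B.5}$$
By Lemma 4, $|\widehat E|\le2s+\delta(s+1)/2$. If $s\ge1$, this is at most $(2+\delta)s$. If $s=0$, it is less than one, so $\widehat E$ is empty.

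**The case $\varepsilon=0$.** Now $\mathcal A$ is the unit ball or $\mathbb R^r$. In Step 1, select an anchor whenever its loading lies outside the span of the earlier ones. There are at most $J=r$ anchors, and any initial segment of them determines every vector in its span. Steps 2–4 are unchanged, since all functions involved take finitely many values. It remains to replace the enumeration of labels.

Fix the discrete part of a guess, including which sample labels equal $\circ$. Let $\mathbf b$ collect the remaining anchor and sample labels. It is a real vector of bounded dimension.

The *type* of a label $c$ at $v\in I$ consists of $\mathbb 1\{c=\circ\}$, $\ell(c)$, $\iota_v(c)$, and the values $h_{uv}(b,c)$ for $(u,b)\in P_I$. There are boundedly many types, and (A.2) distinguishes labels only by type.

Real closed fields have definable choice (van den Dries, 1998, Chapter 6). We may therefore fix first-order formulas of bounded size, with entries of $Y$ as parameters, that make two selections. They select $x_v^0$ as a function of the anchor labels. They also select a representative of each nonempty type at $v\in I$, as a function of the anchor labels and the labels in $P_I$. The preceding analysis applies to Algorithm 1 with these selections.

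The member set and the mismatched pairs of the candidate now depend on $\mathbf b$ only through the truth values of $O(p^2)$ formulas of bounded size. These formulas record:

- which types are nonempty;
- the values of $\ell$ and $\iota$ at the sample labels;
- whether $L^0_{uv}=Y_{uv}$, and whether $L^0_{uv}=0$;
- whether $\kappa(c,c')=Y_{uv}$, for representatives $c$ at $u$ and $c'$ at $v$.

Quantifier elimination turns them into sign conditions on $O(p^2)$ polynomials of bounded degree in boundedly many variables. An algebraic point in every realizable sign condition can be computed in polynomial time (Basu et al., 2006, Chapters 13 and 14). One of these points yields a candidate with the same members and cost as the correct guess. Step 5 and Lemma 4 use only member sets and mismatches, so (B.5) and the conclusion follow as before. ∎

### B.3 Proof of Proposition 2

Let $Y$ be the adjacency matrix of a graph. A clustering gives a matrix in $\mathcal L_1$ with all loadings equal to one, and the edges of this decomposition are the disagreements of the clustering.

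Conversely, let $L\in\mathcal L_1$. Split each community into $\{v:a_v\ge3/4\}$, $\{v:a_v\le-3/4\}$ and singletons. Pairs inside a cluster have $L_{uv}\ge9/16$, and all other pairs have $L_{uv}<3/4$. Every disagreement of this clustering therefore lies in $E_{1/4}(Y-L)$.

The problem is thus equivalent to minimizing disagreements in correlation clustering on complete graphs, which is APX-hard (Charikar et al., 2005). ∎

### B.4 Proof of Theorem 2

Since $s_\varepsilon(Y)\le s^*$, the case $s^*=0$ follows from Theorem 1. Let $s^*\ge1$. As $\varepsilon\le t$, we have $E_t(Y-L)\supseteq E_{2t}(\Theta^*-L)$. Hence every $L\in\mathcal L_r$ satisfies
$$|E_t(Y-L)\setminus E^*|\ge\gamma\,|E^*\setminus E_t(Y-L)|-\xi_\gamma. \tag{B.6}$$
Put $A_+=\sum_{e\notin E^*}\lambda_e$ and $A_-=\sum_{e\in E^*}(1-\lambda_e)$. By (B.5), $A_+-A_-\le\delta s^*$.

Among the blocks meeting $e=uv$, let $z_e^-$ be the total mass of those with $|Y_{uv}-\kappa(x_u,x_v)|>t$, and $z_e^+$ the mass of the others. Since $\sum_xz_x|e\cap\mathcal C(x)|=2$,
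$$z_e^-\le2\lambda_e,\qquad z_e^+\ge1-\lambda_e,\qquad z_e^-+z_e^+\le2. \tag{B.7}$$

Give each block an independent exponential clock of rate $z_x$. Apply the randomized third stage to the blocks that ring before time $\vartheta=(\gamma-2)/(2\gamma)$, in the order in which they ring. Let the remaining nodes keep their true communities and loadings. This defines a random $L\in\mathcal L_r$.

The first block to meet $e$ determines $L_{uv}$. If there is none, then $L_{uv}=L^*_{uv}$. For $0<y\le2$, we have $\vartheta(1-\vartheta)\le(1-\exp(-\vartheta y))/y\le\vartheta$. By (B.7), a pair outside $E^*$ therefore enters $E_t(Y-L)$ with probability at most $2\vartheta\lambda_e$. A pair in $E^*$ is absent from it with probability at least $\vartheta(1-\vartheta)(1-\lambda_e)$. Taking expectations in (B.6),
$$2A_+\ge\frac{\gamma+2}2A_--\frac{\xi_\gamma}{\vartheta}.$$
With $A_+\le A_-+\delta s^*$, this gives $A_++A_-\le C'_\gamma(\delta s^*+\xi_\gamma)$.

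By Lemma 4,
$$|\widehat E|\le\sum_e\lambda_e+\sum_e\lambda_e(1-\lambda_e)\le s^*+\delta s^*+A_++A_-.$$
Thus $|\widehat E\setminus E^*|-|E^*\setminus\widehat E|\le\delta s^*+A_++A_-$. Combining this with (B.6) for $\widehat L$ yields
$$(\gamma-1)|E^*\setminus\widehat E|\le\delta s^*+A_++A_-+\xi_\gamma.$$
The last two inequalities bound both set differences. ∎

### B.5 Proof of Theorem 3

Fix $L\in\mathcal L_r$ together with its partition, and put $D=k/(9(r+2))\ge48d$. Call a node *bad* if it meets at least $D$ created edges. Call it *spoiled* if it is bad, or if at least one eighth of its true community is bad. At most $16n_+(L)/D$ nodes are spoiled.

Call a pair of distinct nodes *clean* if it is neither in $E^*$ nor created. On clean pairs, $|L_{uv}-L^*_{uv}|\le2t$. A node that is not bad forms clean pairs with all but at most $D+d+1\le3D$ nodes.

Let $u$ be unspoiled, with true community $\mathcal C$. A *partner* of $u$ is a node $w\in\mathcal C$ that is not bad, forms a clean pair with $u$, and has $|L^*_{uw}|\ge\alpha^2/\sqrt r$. Partners share the $L$-community of $u$, because $2t<\alpha^2/\sqrt r$.

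By Assumption 1(1), fewer than $|\mathcal C|/4$ nodes of $\mathcal C$ have $|L^*_{uw}|<\alpha^2/\sqrt r$. So $u$ has at least $5|\mathcal C|/8-3D>|\mathcal C|/2$ partners. Moreover, given any $r+1$ nodes that are not bad, at least $5|\mathcal C|/8-3(r+2)D\ge|\mathcal C|/4$ partners form clean pairs with all of them.

Let $v\ne w$ be nodes that are not bad, with $v$ in the $L$-community of $u$. Choose a set $P$ of $r$ partners of $u$ that are clean with $w$. Then choose a set $Q$ of $r$ partners that are clean with $v$ and with all of $P$. Both can be chosen with loading matrices whose smallest singular values are at least $\alpha$. The smallest singular value of $L^*_{PQ}$ is then at least $\alpha^2$, and that of $L_{PQ}$ is at least $\alpha^2-2rt\ge\alpha^2/2$.

Since $v$, $P$ and $Q$ lie in one block of rank at most $r$, we have $L_{vw}=L_{vQ}L_{PQ}^{-1}L_{Pw}$. The same expression for $L^*$ equals $L^*_{vw}\mathbb 1\{v\in\mathcal C\}$. Perturbing the three factors in turn gives
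$$\big|L_{vw}-L^*_{vw}\mathbb 1\{v\in\mathcal C\}\big|\le\frac{4rt}{\alpha^2}+\frac{4r^2t}{\alpha^4}+\frac{2rt}{\alpha^2}\le\frac{10r^2t}{\alpha^4}. \tag{B.8}$$

Take $v=u$. By (B.8) and Assumption 1(3), no edge between unspoiled nodes is removed. Hence $n_-(L)\le16d\,n_+(L)/D\le n_+(L)/3$, which proves $\xi_3=0$.

Two unspoiled nodes of the same true community have a common partner, so they share an $L$-community. Conversely, suppose an unspoiled $v\notin\mathcal C$ shares the $L$-community of $u$. Take $w$ to be a partner of $v$. Then (B.8) contradicts $|L_{vw}|\ge\alpha^2/\sqrt r-2t$. The two partitions therefore agree on the unspoiled nodes.

For $L=\widehat L$, we have $n_+(\widehat L)\le|\widehat E\setminus E^*|$. Theorem 2 now gives both bounds. ∎

### B.6 Proof of Corollary 1

The matrix $\widehat{\boldsymbol R}^T\widehat{\boldsymbol R}$ is Wishart with $n-q$ degrees of freedom. For fixed $y\ne0$, the ratio $\nu\,y^T\Theta^*y/y^TYy$ therefore has the $\chi^2_\nu$ distribution (Muirhead, 1982, Theorem 3.2.12).

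For $a=\sqrt{24\log n/\nu}\le1/4$, we have $\mathbb P(|\chi^2_\nu/\nu-1|>a)\le2\exp(-\nu a^2/8)=2n^{-3}$. Apply this to the $p^2\le n^2$ vectors $e_v$ and $e_u\pm e_v$, where the $e_v$ are the coordinate vectors. With probability at least $1-2/n$, all of them satisfy $|y^T(Y-\Theta^*)y|\le2a\,y^T\Theta^*y$. Polarization gives $\|Y-\Theta^*\|_\infty\le2a<\varepsilon$, with room to round the inputs to rationals.

On this event, $s_\varepsilon(Y)\le s_0(\Theta^*)$. Also $\|\widehat S+\widehat L-Y\|_\infty\le t$ by construction. Theorem 1 completes the proof. ∎

### B.7 Proof of Theorem 4

It suffices to obtain the threshold $C\varepsilon^{1-2\eta}$ for $\eta\le1/2$. Constants below depend only on $q$, $r$ and $\eta$.

Round the loadings $a_v,g_v$ of an optimal pair $(L,G)$ to grids as before. With $\sigma=3\varepsilon$, the number $s=|E_\sigma(Y-L-G)|$ is at most the optimum. Choose a rational $\tau$ between $8\sqrt{1+(q+r)/\eta}\,\sigma^{1-\eta}$ and twice that value, and put $\sigma'=\sigma+2\tau$. If $\sigma'>1$, then $\varepsilon$ is bounded below, and $\widehat L=\widehat G=0$ works for large $C$. So assume $\sigma'\le1$.

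Let $\rho_v$ be $1/p$ plus the degree of $v$ in $E_\sigma(Y-L-G)$. Put $\rho=\sum_v\rho_v=2s+1$, and order the nodes by nondecreasing $\rho_v$.

**Anchors.** Scan the nodes while maintaining three lists. If the community of $v$ is unmarked and $g_v$ is not covered by the global loadings of some list, append $v$ to one such list and mark its community. By Lemma 2, at most $M=3\lfloor q/\eta\rfloor$ communities are marked. Each contains exactly one listed node.

Next, within each marked community, apply the selection rule of Step 1 to the vectors $(g_v,a_v)/\sqrt2$. The listed nodes and the selected nodes, in the common order, are the anchors. Their number is bounded by a constant $J$.

**Labels.** A label is now a triple $(g,j,a)$ consisting of two grid vectors and an index $j\in\{0,\dots,M\}$, with $a=0$ when $j=0$. Using the sign of $G$, put
$$\kappa\big((g,j,a),(g',j',a')\big)=\pm g^Tg'+\mathbb 1\{j=j'\}\,a^Ta'.$$
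Write $\kappa(x)$ for the matrix with entries $\kappa(x_u,x_v)$. Let $x_v^*=(g_v,j,a_v)$ if $v$ lies in the $j$-th marked community, and $x_v^*=(g_v,0,0)$ otherwise. Then $L+G=\kappa(x^*)+L'$, where $L'$ consists of the unmarked blocks and vanishes in every anchor row. Give each anchor $v$ the label $x_v^*$ and the number $\rho_v$.

We claim that every $x_u^*$ is determined by the anchors not later than $u$. Fix labels $c,c'$.

- If $u$ lies in a marked community, then $\kappa(x_v^*,c)-\kappa(x_v^*,c')$ is the same linear function of $(g_v,a_v)$ for all $v$ in that community. Lemma 2, with both vectors scaled by $1/\sqrt2$, gives the claim.
- If $u$ lies in an unmarked community, then $g_u$ was covered by all three lists when $u$ was scanned. The labels $c,c'$ name at most two marked communities, so one list avoids both. On that list and at $u$, the difference is the same linear function of $g_v$. Lemma 2 again applies.

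Lemma 1(2) now gives $\sum_v\omega_v(x_v^*)\le J+1$.

**Reduction.** The algorithm tries both signs and all anchor sequences with $\rho$ and the $\varrho_j$ as in Algorithm 1, and keeps the best result. For the correct guess, let $x_v^0$ minimize $\omega_v$, and put $Y'=Y-\kappa(x^0)$. Define node costs
$$\psi_v(0)=\rho\min_c\omega_v(c),\qquad\psi_v(a)=\rho\min_g\omega_v\big((g,0,0)\big)\quad(a\ne0).$$
They are finite because $\ell((0,0,0))=0$.

Regard the nodes of marked communities as singletons of $L'$ with zero loadings. The node cost of $L'$ is then at most $\rho(J+1)$. By Lemma 1(1), $|E_{\sigma'}(Y'-L')|\le s+\rho(J+1)^2$.

Apply Proposition 1(2) and Lemma 4 to $Y'$, with tolerance $\sigma'$ and $\delta_0=1$. For some $t'=O(\varepsilon^{1-2\eta})$ and a constant $K_1$, we obtain $\widehat L'\in\mathcal L_r$ with
$$|E_{t'}(Y'-\widehat L')|+\sum_v\psi_v(\widehat a_v)\le K_1\rho.$$

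Let $\widehat x_v$ attain the minimum defining $\psi_v(\widehat a_v)$. Then $\widehat x$ has total weight at most $K_1$. By Lemma 1(1), the matrices $\kappa(\widehat x)$ and $\kappa(x^0)$ differ by more than $2\tau$ on at most $\rho K_1^2$ pairs.

Every node with $\widehat a_v\ne0$ has index $j=0$ in $\widehat x$, so the two families of communities do not overlap. Hence $\kappa(\widehat x)+\widehat L'=\widehat G+\widehat L$ with $\widehat G\in\mathcal G_q$ and $\widehat L\in\mathcal L_r$. This decomposition has at most $(K_1+K_1^2)(2s+1)$ edges at threshold $t'+2\tau$. ∎

### B.8 Proof of Theorem 5

We reduce from 3-SAT with three distinct variables in each clause. Fix 25 rational unit vectors in $\mathbb R^5$, any five of which are linearly independent.

Give the variables mutually orthogonal copies of $\mathbb R^8$, each with orthonormal basis $e_1,\dots,e_8$. Represent the two literals of a variable by $e_1$ and $(3e_1+4e_2)/5$. Place a copy of the 25 vectors in $\operatorname{span}(e_1,\dots,e_5)$, and another in $\operatorname{span}(e_1,e_2,e_6,e_7,e_8)$. For a clause with literal vectors $l_1,l_2,l_3$, add $(l_1+2l_2+2l_3)/3$. List every vector twice, and let $Y$ be the Gram matrix.

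If the formula is satisfiable, rotate each plane $\operatorname{span}(e_1,e_2)$ so that the true literal is a basis vector. Every listed vector then has at most five nonzero coordinates, so $Y\in\mathcal O$.

For the converse, consider the gadget formed by one clause and its three variables. Suppose first that admissible rows of $A$ reproduce its off-diagonal entries exactly. The duplicates force unit norms, so these rows are an isometric image of the listed vectors.

The image of each five-dimensional space is a coordinate subspace. Otherwise six coordinate functionals would be nonzero on it. Each vanishes on at most four of the 25 vectors, so some row would have six nonzero entries.

By intersection, the plane of each variable maps to a coordinate plane. The three planes are orthogonal, so they use disjoint coordinates. Since the clause row has at most five nonzero entries, one of its literal rows has a single nonzero entry, equal to $\pm1$.

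There are finitely many kinds of gadget, and the rows of a gadget occupy boundedly many columns. By compactness, there is $t_0\in(0,0.1)$ with the following property. Whenever a gadget is fitted within $t_0$, the first copy of one of the literal rows of its clause has an entry of modulus above $0.99$.

Two rows with such entries have an inner product of modulus above $0.96$ or below $0.31$. Opposite literals have inner product within $0.1$ of $0.6$, so they cannot both have such an entry. If $E_{t_0}(Y-AA^T)$ is empty, declaring these literals true therefore gives a satisfying assignment.

Finally, if $Y$ has order $p_0$, take the direct sum of $p_0$ copies. It lies in $\mathcal O$ when the formula is satisfiable. Otherwise each of the $p_0=\sqrt p$ copies contributes an edge. ∎

### B.9 Proof of Lemmas

**Proof of Lemma 1.** (1) By the triangle inequality and symmetry, we may assume $|\kappa(b,c)-\kappa(b,c')|>\tau$. Put $\iota=\min\{\iota_v(c),\iota_v(c')\}$. For every anchor $j<\iota$, we have $|\kappa(b_j,c)-\kappa(b_j,c')|\le2\sigma$. Hence $\iota\le\ell(b)<\infty$. It follows that $w_u\ge\varrho_\iota/\rho$ and $w_v\ge1/\varrho_\iota$.

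(2) For $v\in V$ we have $\varrho_{\ell(x_v^*)}\le\rho_v$, so the first terms in (5) sum to at most one. At most $d^\sigma_{i_j}(x^*)\le\varrho_j$ nodes conflict with anchor $j$. The second terms therefore sum to at most $J$. ∎

**Proof of Lemma 2.** Put $V_j=\sigma^2I+\sum_{l\le j}b_lb_l^T$. Each new vector multiplies the determinant by more than $1+4\sigma^{-2\eta}$, while $\det V_j\le(\sigma^2+j/r)^r$. With $a=j/r$, this gives
$$(1+4\sigma^{-2\eta})^a\le1+a\sigma^{-2}.$$
If $a\ge1/\eta$, the left side exceeds $4^a\sigma^{-2}\ge(1+a)\sigma^{-2}$, a contradiction. For the second claim,
$$|b^Ty|^2\le(b^TV_j^{-1}b)(y^TV_jy)\le4\sigma^{-2\eta}\cdot4(j+1)\sigma^2.\qquad∎$$

**Proof of Lemma 3.** By symmetrization, the expectation is at most
$$4\,\mathbb E\sup_g\Big|\frac1{n_0}\sum_i\epsilon_ig(u_i)\Big|^2,$$
where the $\epsilon_i$ are independent signs. Condition on the sample and put $V=n_0^{-2}\sum_iF(u_i)^2$. By Hoeffding's inequality and a union bound, the supremum exceeds $y$ with probability at most $\min\{1,2N\exp(-y/(2V))\}$. Its conditional mean is thus at most $2V(1+\log2N)$. Finally, $\mathbb EV=\mu F^2/n_0$. ∎

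**Proof of Lemma 4.** In the randomized procedure, node $v$ takes its loading from a block $x$ containing it with probability $z_x$. The expected node cost is therefore $\Psi$.

The first block $x$ that meets $e=uv$ fixes $\widehat L_{uv}=\kappa(x_u,x_v)$. This also holds when $x$ contains only one endpoint, since the endpoints are then separated. By (B.7), which holds for every feasible $z$,
$$\mathbb P(e\in\widehat E)=\frac{z_e^-}{z_e^-+z_e^+}\le\frac{2\lambda_e}{1+\lambda_e}\le\lambda_e(2-\lambda_e).$$

After any number of draws, the pairs with an assigned endpoint are settled, and the same formulas hold for the remaining pairs and nodes. The conditional expectation of the final cost is thus computable. Among the blocks in the support of $z$ that contain an unassigned node, choose one that does not increase this expectation. The procedure ends after at most $p$ steps. ∎
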